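# Entropy Thresholds for the Convergence of Nonlinear Filters with Continuous Time-Invariant Sensors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonlinear filter should drive its estimation error to zero although the observation noise persists. We determine which dynamics allow this. The dynamics is a Lipschitz map of a compact subset of Euclidean space, the disturbances are bounded by a known null sequence, and the noise is a martingale difference sequence of bounded conditional variance. Some continuous time-invariant sensor admits uniform mean square convergence if and only if the topological entropy is zero. In that case a generic continuous sensor with enough outputs does so, and one output suffices when the periodic points are countable. Convergence with probability one has a different threshold. It is attained, with a designed sensor and rapidly vanishing disturbances, if the entropy per step vanishes like the reciprocal of some fixed iterated logarithm. It can fail for every bounded sensor and every filter at the rate $1/\log^* n$.

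**Keywords.** Nonlinear filter; Expanding truncation; Topological entropy; Observability; Convergence

## 1 Introduction

When the disturbances acting on a dynamical system die out, one may hope to learn its current state exactly from noisy observations. Yonemochi, Hatanaka, Uosaki and Chen [18] pursue this aim with a filter of stochastic approximation type. They use the expanding truncations of Chen and Zhu [2] to weaken the conditions on the observation function, which we call the sensor. Their dynamics is still a summable perturbation of a translation, and their sensor must satisfy a Lyapunov condition of monotonicity type. This raises the question of which restrictions belong to the problem rather than to the algorithm.

Entropy is known to matter in related problems. Furstenberg [4] separated almost every realization of a stationary zero-entropy signal from independent noise, and Lev, Peled and Peres [10] studied recovery from an infinite record. Lalley and Nobel [9] showed that homoclinic orbits obstruct denoising. McGoff and Nobel [12] proved consistency of time-averaged fitting for zero-entropy models. Consistency of Bayesian estimates has been obtained under strong observability assumptions [1], [13]. Positive entropy can be handled by a coder with a clock, if a fixed accuracy suffices [6], or by a stationary coder, if decoding may be noncausal [7]. These results do not decide when a causal estimate from a fixed sensor can be accurate at every large time and for every initial state. That is a stronger requirement, since even at zero entropy two orbits may stay close for a long time and then separate abruptly.

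This paper answers the question for Lipschitz dynamics on a compact subset of $\mathbb R^d$ and continuous sensors. Theorem 1 shows that uniform mean square convergence is attainable exactly at zero topological entropy. A generic sensor with enough outputs then attains it at every noise level, which gives a causal, noisy counterpart of the Takens theorem [15], [14], [5]. Theorem 2 shows that zero entropy is not sufficient for convergence with probability one, and gives a very weak rate condition under which a suitable sensor attains it.

The main idea is to add to the sensor a small continuous signal that encodes the future of the orbit, so that a separation is announced long before it occurs. The signal must work without a clock and along every orbit, including orbits near a continuum of periodic points.

## 2 Nonlinear Filtering Problem

We study the system

$$x_{n+1}=g(x_n)+v_n,\qquad y_n=f(x_n)+w_n,\qquad n=1,2,\dots\tag{1}$$

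where $x_n\in X$ and the sensor $f$ belongs to $C(X,\mathbb R^m)$, with the uniform norm $\|\cdot\|$. Vectors carry the maximum norm $|\cdot|$. A filter is a sequence of Borel functions $\hat x_n=\hat x_n(y_1,\dots,y_n)$. The following Conditions are used.

**A0.** The set $X\subset\mathbb R^d$ is compact, and $g:X\to X$ is Lipschitz with a constant $\Lambda\ge2$.

**A1.** $|v_n|\le\rho_n$, where $\{\rho_n\}$ is a known nonincreasing sequence tending to zero.

**A2.** For some filtration $\{\mathcal F_n\}$, $x_n$ is $\mathcal F_{n-1}$-measurable, $w_n$ is $\mathcal F_n$-measurable, and

$$E[w_n\mid\mathcal F_{n-1}]=0,\qquad E[|w_n|^2\mid\mathcal F_{n-1}]\le\sigma^2 .$$

Condition A0 is assumed throughout. The map $g$ need not be invertible.

We call $f$ *exact* if for every $\{\rho_n\}$ there is a filter such that, for every $\sigma$,

$$\lim_{n\to\infty}\ \sup E|x_n-\hat x_n|^2=0 .\tag{2}$$

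The supremum is over all initial states, disturbances and noises satisfying A1 and A2. Thus the filter knows neither $\sigma$ nor the noise distribution.

We call $f$ *observable* if for every $\theta>0$ there are $\kappa\ge1$ and $c>0$ such that

$$|g^\kappa x-g^\kappa x'|\ge\theta\quad\Longrightarrow\quad\max_{1\le k\le\kappa}|f(g^kx)-f(g^kx')|\ge c .\tag{3}$$

An exact sensor is observable, by (2) with $v_n=w_n=0$ and compactness.

Let $S(n,\delta)$ be the least number of classes in a partition of $X$ such that $|g^kx-g^kx'|\le\delta$ for $0\le k\le n$ whenever $x,x'$ lie in one class. The topological entropy is

$$h_{\rm top}(g)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log S(n,\delta).$$

## 3 Nonlinear Filter with Expanding Truncations

A *test* of length $N$ is a linear functional

$$t(Y)=\frac1{|I|}\sum_{k\in I}\langle e_k,Y_k\rangle,\qquad Y=(Y_1,\dots,Y_N)\in(\mathbb R^m)^N,$$

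where $I\subset\{1,\dots,N\}$ is nonempty and each $e_k$ is a signed coordinate vector. Its size is $|t|=|I|$. Put $F(x)=(f(g^kx))_{k=1}^N$.

For integers $N\ge j\ge1$ and $0<r\le1$, we say that $f$ is *$(j,N,r)$-resolving* if some finite set $T$ of tests of length $N$ satisfies

$$\max_{t\in T}t\big(F(x)-F(x')\big)>r\quad\text{whenever }|g^Nx-g^Nx'|\ge1/j,\tag{4}$$

$$\sum_{t\in T}e^{-\lambda|t|}\le e^{-\sqrt N},\qquad \lambda=\frac{r^4}{128j^2}.\tag{5}$$

An empty maximum is zero.

Suppose that $f$ is $(j,N_j,r_j)$-resolving for every $j$, with test sets $T_j$. Choose integers $\tau_1<\tau_2<\cdots$ with $\tau_j>N_j$ such that

$$|x-x'|\le\Lambda^{N_j}\rho_{\tau_j-N_j}\quad\Longrightarrow\quad|x-x'|\le\frac1j,\quad|f(x)-f(x')|\le\frac{r_j}8 .\tag{6}$$

For $\tau_j\le n<\tau_{j+1}$, let $\bar Y_n$ consist of the last $N_j$ observations, with each coordinate truncated to $[-K_j,K_j]$, where $K_j=j/r_j$. The filter is

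$$z_n=\arg\min_{z\in X}\max_{t\in T_j}\big|t\big(\bar Y_n-F(z)\big)\big|,\qquad\hat x_n=g^{N_j}z_n .\tag{7}$$

Ties are broken lexicographically, and $\hat x_n$ is arbitrary for $n<\tau_1$. This is a minimum distance estimate in the spirit of Yatracos [17]. As in [2], the bounds expand so that unknown constants are eventually exceeded. Here they are deterministic and act on the observations.

**Theorem 1.** Assume Condition A0.

(i) Let $h_{\rm top}(g)=0$. For every $m$, the observable sensors that are not exact form a meager subset of $C(X,\mathbb R^m)$. The exact sensors contain a dense $G_\delta$ set if $m\ge2d+1$. The same holds for every $m\ge1$ if $g$ has at most countably many periodic points of period at most $4d$.

(ii) Let $h_{\rm top}(g)>0$, let $v_n=0$, and let the $w_n$ be independent $N(0,\sigma^2I)$ with $\sigma>0$. For every continuous sensor and every filter, there is an initial state for which $x_n-\hat x_n$ does not tend to zero in probability.

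In particular, an exact sensor exists if and only if $h_{\rm top}(g)=0$. $\diamond$

**Remark.** Part (ii) is a standard information argument, and the substance of the theorem is part (i). Example 2 shows that the exceptional set in (i) can contain every Hölder sensor. $\diamond$

The proof rests on five lemmas. The first analyzes the filter. The next two construct quantizers in general position, following ideas of Sauer, Yorke and Casdagli [14], Kulesza [8] and Lindenstrauss [11]. The fourth uses Shannon's random coding method, and the fifth constructs the sensor. In Lemmas 2 and 3, $C$ denotes constants depending only on $X$ and $\Lambda$.

**Lemma 1.** Under Conditions A1 and A2, the filter (7) satisfies

$$\Pr\{|x_n-\hat x_n|>2/j\}\le2e^{-\sqrt{N_j}}$$

for $j\ge\max(16\sigma^2,2\|f\|)$ and $\tau_j\le n<\tau_{j+1}$. Hence a sensor that is resolving for every $j$ is exact. $\diamond$

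*Proof.* We omit the index $j$ from $N,r,K,T$. Let $\bar y_k$ be the truncated observation. Since $\|f\|\le K/2$,

$$\big|E[\bar y_k\mid\mathcal F_{k-1}]-f(x_k)\big|\le E\big[|w_k|I_{[|w_k|>K/2]}\mid\mathcal F_{k-1}\big]\le\frac{2\sigma^2}K\le\frac r8 .$$

Apply a test $t$ to the differences $\bar y_k-E[\bar y_k\mid\mathcal F_{k-1}]$. By the Azuma–Hoeffding inequality, the result exceeds $r/8$ in absolute value with probability at most $2e^{-\lambda|t|}$. By (5), this happens for some $t\in T$ with probability at most $2e^{-\sqrt N}$.

For $k\le N$ we have $|x_{n-N+k}-g^kx_{n-N}|\le\Lambda^N\rho_{n-N}$. Outside the exceptional event, (6) therefore gives $|t(\bar Y_n-F(x_{n-N}))|\le3r/8$ for all $t\in T$. The minimizer $z_n$ satisfies the same bound. Then (4) gives $|g^Nz_n-g^Nx_{n-N}|<1/j$, and (6) gives $|x_n-\hat x_n|\le2/j$. Since $X$ is bounded and $N_j\ge j$, (2) follows. $\diamond$

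**Lemma 2.** Let $Y\subset X$ and $e=d$, or let $Y\subset X^2$ and $e=2d$. Let $\Phi:Y\to\mathbb R^{e+1}$ be a random $\Gamma$-Lipschitz map, $\Gamma\ge1$, such that every $\Phi(y)$ has a density bounded by $A$. Then

$$\Pr\{\inf_Y|\Phi|\le\omega\}\le CA\Gamma^e\omega\qquad(0<\omega\le1).\quad\diamond$$

*Proof.* Take an $\omega/\Gamma$-net in $Y$ with at most $C(\Gamma/\omega)^e$ points. On the event in question, one of them satisfies $|\Phi|\le3\omega$. For each point this has probability at most $A(6\omega)^{e+1}$. $\diamond$

A *random polynomial of size $a\le1$* will mean a polynomial on $\mathbb R^d$ of degree at most $4d+1$ whose coefficients are independent and uniform on $[-a,a]$. Consider at most $4d+2$ points $z_i\in X$ with mutual distances at least $\gamma$, where $0<\gamma\le1$. The interpolating polynomials

$$\prod_{i'\ne i}\frac{\langle x-z_{i'},z_i-z_{i'}\rangle}{\langle z_i-z_{i'},z_i-z_{i'}\rangle}$$

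give the evaluation map a right inverse of norm at most $C\gamma^{-C}$. Hence the values of the random polynomial at these points have a joint density bounded by $C(a\gamma)^{-C}$.

We also need an elementary property of sliding minima. If $k$ ranges over at most $W$ consecutive integers, then for any real sequence $\{\psi_k\}$ and any level $b$,

$$\{k:\min(\psi_k,\dots,\psi_{k+W-1})>b\}\ \text{ is an interval,}\tag{8}$$

possibly empty. The same holds with $\ge b$. Indeed, any two of these windows cover all the windows between them.

**Lemma 3.** Let $h_{\rm top}(g)=0$, $\varepsilon,\zeta\in(0,1]$, $\theta=\varepsilon/100$ and $L=2d+1$. There are an integer $N_0$, a number $\omega\in(0,1)$ and finite families $\mathcal H_1,\dots,\mathcal H_L$ of Lipschitz functions on $X$ such that the symbols $\alpha_l(x)=(I_{[h(x)>0]})_{h\in\mathcal H_l}$ have the following properties.

(a) If $|g^{N_0}x-g^{N_0}x'|\ge\varepsilon$, then $\alpha_l(x)\ne\alpha_l(x')$ for each $l$. Moreover, any $\tilde x,\tilde x'$ with $\alpha_l(\tilde x)=\alpha_l(x)$ and $\alpha_l(\tilde x')=\alpha_l(x')$ satisfy $|g^k\tilde x-g^k\tilde x'|>\theta$ for some $0\le k\le N_0$.

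(b) For all large $p$, the array $(\alpha_l(g^kx))_{l\le L,\,1\le k\le p}$ takes at most $2^{\zeta p}$ values as $x$ ranges over $X$.

(c) For every $x$ and $p$, at most $d$ of the families contain a function $h$ with $|h(g^kx)|\le\omega^p$ for some $0\le k<p$. $\diamond$

*Proof.* *Construction.* Put $P=\lceil4d/\zeta\rceil$ and $q=P!$. Choose $Z_2\subset X$, with at most $C\theta^{-d}$ points, such that every point of $X$ is at distance less than $\theta$ from $Z_2$. Put $J=2L|Z_2|$, take the least integer $M\ge2$ with $M^{2J/M}\le2^{\zeta/4}$, and set

$$N_0=qM,\qquad\gamma=\theta\Lambda^{-N_0},$$

$$\Delta(x,x')=\max_{0\le i\le M}|g^{iq}x-g^{iq}x'|,\qquad D(x)=\max_{0\le i\le M}|g^{iq}x-g^{N_0}x| .$$

Note that $|D(x)-D(x')|\le2\Delta(x,x')$. Choose $Z_1\subset\{D\ge\varepsilon/4\}$, with at most $C\gamma^{-d}$ points, such that every point of $\{D\ge\varepsilon/4\}$ is at $\Delta$-distance less than $\theta$ from $Z_1$.

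Define functions of a first and a second type by

$$\psi(x)=\Delta(x,z)\quad(z\in Z_1),\qquad\qquad\psi(x)=\min_{0\le i\le M}|g^{iq}x-z|\quad(z\in Z_2).$$

All are 1-Lipschitz for $\Delta$. For every such $\psi$, each family $\mathcal H_l$ receives two functions

$$\psi-2\theta+\pi,\qquad\psi-5\theta+\pi' .\tag{9}$$

For the first type, $\pi,\pi'$ are random polynomials of size $a=\theta/C$. For the second type, they are constants uniform on $[-a,a]$. All perturbations are independent, and $C$ is so large that they are less than $\theta$ in absolute value on $X$.

*Property (a).* Let $|g^{N_0}x-g^{N_0}x'|\ge\varepsilon$. If $D(x')\ge\varepsilon/4$, some $\psi$ of the first type has $\psi(x')<\theta$ and $\psi(x)>\varepsilon-\theta$. Otherwise, a point of $Z_2$ near $g^{N_0}x$ gives $\psi(x)<\theta$ and $\psi(x')>3\varepsilon/4-\theta$.

In either case $\psi<\theta$ at one point and $\psi>6\theta$ at the other. Both functions (9) are negative at the former point and positive at the latter. Any point with the former symbol has $\psi<3\theta$, and any point with the latter symbol has $\psi>4\theta$. Their $\Delta$-distance exceeds $\theta$, which proves (a).

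*Property (c).* Consider $d+1$ pairs $(h_i,k_i)$ with $0\le k_i<p$, in which no function of the second type is repeated. Let $Y$ be the set of $x$ such that $|g^{k_i}x-g^{k_{i'}}x|\ge\gamma$ whenever $i\ne i'$ and $h_i=h_{i'}$. Apply Lemma 2 to $\Phi(x)=(h_i(g^{k_i}x))_i$. Summing over all tuples and all $p$, the probability that $|\Phi(x)|\le\omega^p$ for some $p$, some tuple and some $x\in Y$ is at most

$$\sum_{p\ge1}C\gamma^{-C}p^{d+1}\Lambda^{dp}\omega^p .$$

This is less than one for $\omega=\gamma^{C'}\le\theta$, where $C'$ is a large constant. Fix perturbations outside this event. Taking the $h_i$ from different families proves (c).

*Property (b).* Let $h$ be of the first type, with center $z$, and let $|h(x)|\le\theta$. Then $\Delta(x,z)<7\theta$, so $D(x)\ge11\theta$. If $|g^ex-x|\le\gamma$ for some $1\le e\le P$, then $e$ divides $q$, and summing along the orbit gives $D(x)\le\Lambda^{N_0}\gamma=\theta$. So no such return occurs.

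By the choice of perturbations, in any $P$ consecutive times there are therefore at most $d$ pairs $(h,k)$ of the first type with $|h(g^kx)|\le\omega^P$. Take $\delta=\omega^P\gamma/C$, so that each $h$ varies by at most $\omega^P$ on sets of diameter $\delta$. Fix a representative in each of the $S(p,\delta)$ classes. It determines all signs of the first type in its class, with at most $d\lceil p/P\rceil$ exceptions.

There are $J$ functions of the second type. Split a block of $N_0$ times into $q$ residue classes modulo $q$. By (8), each function has at most $M^2$ sign patterns on each residue class. The number of arrays is thus at most

$$S(p,\delta)\,2^{d\lceil p/P\rceil}M^{2qJ\lceil p/N_0\rceil}\le S(p,\delta)\,2^{\zeta p/2+d}M^{2qJ}.\tag{10}$$

Since the entropy is zero, (b) follows. $\diamond$

In the next lemma, a block is a string of consecutive entries. For words $a,a'$ of length $3n$ over a finite alphabet, write $W_k=(a_k,\dots,a_{k+2n-1})$, and define $W'_k$ likewise.

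**Lemma 4.** Let $n>p_0\ge1$ be divisible by 4, and let $B\ge1$ be an integer. Let $\mathcal A$ be a set of words of length $3n$, and let $\mathcal B\subset\mathbb Z^n$. Suppose that for every $p>p_0$ at most $2^p$ blocks of length $p$ occur in $\mathcal A$, and at most $B^p$ occur in $\mathcal B$. Put $Q=(512B)^{16}$.

There is a map $H$ from words of length $2n$ to $\{1,\dots,Q\}$ such that, for all $b\in\mathcal B$ and all $a,a'\in\mathcal A$ with $a_n\ne a'_n$, at least one of the following holds.

(I) $H(W_k)-H(W'_k)\ne b_k$ for at least $n/64$ indices $k\le n$.

(II) $(a_k,a'_k)=(a_n,a'_n)$ for at least $n/(2p_0^2)$ indices $k\le n$. $\diamond$

*Proof.* Choose the values of $H$ independently and uniformly. A *list of size $p$* is a sequence of $p$ triples $(W,W',b)$, with $W\ne W'$ and $b\in\mathbb Z$, containing at least $p/4$ distinct words. It is *bad* if $H(W)-H(W')\ne b$ for fewer than $p/16$ of its triples.

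The graph with edges $\{W,W'\}$ has no isolated vertices, so it contains a forest with at least $p/8$ edges. In a bad list, more than $p/16$ forest edges satisfy their equations. Any specified $e$ forest edges do so with probability at most $Q^{-e}$. Hence

$$\Pr\{\text{the list is bad}\}\le2^pQ^{-p/16}=(256B)^{-p}.\tag{11}$$

Now fix $a,a',b$. For $k\le n$ the words $W_k,W'_k$ differ, because they contain position $n$.

*Case 1: these words take at least $n/4$ values.* Then $(W_k,W'_k,b_k)_{k\le n}$ is a list of size $n$, and (I) holds unless it is bad. There are at most $(64B)^n$ such lists.

*Case 2: they take fewer than $n/4$ values.* Then $W_i=W_{i+e}$ for some $1\le i<i+e\le n/4$, and $W_{i'}=W_{i'+e'}$ for some $3n/4<i'<i'+e'\le n$. So $a$ has period $e$ on $[n/4,2n]$ and period $e'$ on $[n,11n/4]$. For $2n<k\le11n/4$, induction gives

$$a_k=a_{k-e'}=a_{k-e'-e}=a_{k-e}.$$

Thus $a$ has a period less than $n/4$ on $[n/4,11n/4]$, and the same is true of $a'$. Let $p$ be the larger of their least periods on this interval.

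If $p\le p_0$, the two words have a common period at most $p_0^2$ there, and (II) follows.

If $p>p_0$, the interval $(n/4,3n/4]$ contains at least $n/(4p)$ disjoint blocks of $p$ indices. On each block, the sequence with least period $p$ produces $p$ distinct words, so the triples form a list of size $p$. If none of these lists is bad, (I) holds. Such a list is determined by the two periods, the first $p$ letters of the two words in its first triple, and a block of $b$. There are at most $p^24^pB^p\le(64B)^p$ of them.

By (11), the probability that some list from either case is bad is at most $\sum_{p\ge1}4^{-p}<1$. $\diamond$

**Lemma 5.** Let $h_{\rm top}(g)=0$, let $f_0$ be observable, and let $j\ge1$ and $\eta>0$. There are $N$, $r$ and a sensor $f$ with $\|f-f_0\|\le\eta$ such that every sensor within $r/2$ of $f$ is $(j,N,r)$-resolving. Only the last coordinate of $f_0$ is changed. $\diamond$

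*Proof.* *Constants.* Put $\varepsilon=1/j$ and $\theta=\varepsilon/100$, and take $\kappa,c$ from (3). We may assume $\eta\le\min(1,c/8)$. Starting from $s_0=\eta$, define for $1\le l\le L$

$$B_l=3(Q_1\cdots Q_{l-1})^2,\qquad Q_l=(512B_l)^{16},\qquad s_l=\frac{s_{l-1}}{8Q_l}.$$

Then

$$\sum_{i>l}s_iQ_i\le s_l/4\qquad(0\le l\le L).\tag{12}$$

Put $r=s_L/20$, define $\lambda$ by (5), and apply Lemma 3 with $\zeta=\lambda/1000$. Choose $\delta$ so that $f_0$ varies by at most $s_L/32$ on sets of diameter $\delta$. Put

$$R=\lceil32/s_L\rceil,\qquad G(p)=S(p,\delta)(p+1)^{2RL}=e^{o(p)}.$$

Choose $p_0\ge1$ such that Lemma 3(b) and $G(p)^2\le(3/2)^p$ hold for all $p>p_0$. Finally, let $n$ be a large multiple of 4, and put $N=n+N_0$. None of the earlier choices depends on $n$.

*The perturbation.* Define

$$\chi_l(x)=\min\Big\{1,\ \omega^{-3n}\min_{h\in\mathcal H_l,\ 0\le k<2n}|h(g^kx)|\Big\}.$$

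Let $u_0$ be the last coordinate of $f_0$. With maps $H_l$ into $\{1,\dots,Q_l\}$ to be chosen, put

$$u_l(x)=u_{l-1}(x)+s_l\,\chi_l(x)\,H_l\big(\alpha_l(x),\dots,\alpha_l(g^{2n-1}x)\big).\tag{13}$$

The argument of $H_l$ is locally constant where $\chi_l>0$, so $u_l$ is continuous. Let $f$ be $f_0$ with $u_0$ replaced by $u_L$. By (12), $\|f-f_0\|\le\eta$.

For $p\le n$, (8) shows that $(\lfloor R\chi_l(g^kx)\rfloor)_{k=1}^p$ is determined by $R$ intervals. Refine the $S(p,\delta)$ classes by these sequences for all $l$. This gives at most $G(p)$ classes with the following property:

(P) On a part of a class where the values of $H_1,\dots,H_l$ at times $1,\dots,p$ are fixed, each $u_l(g^kx)$, $1\le k\le p$, varies by at most $s_L/16$.

*Choice of the codes.* Suppose $H_1,\dots,H_{l-1}$ have been chosen. Let $\mathcal B_l$ consist of the vectors $b(x,x')\in\mathbb Z^n$ whose $k$th entry is the nearest integer to

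$$\big(u_{l-1}(g^kx')-u_{l-1}(g^kx)\big)/s_l ,$$

with ties rounded upward. Every block of such a vector is an initial block of another one. By (P), fixing the classes and the earlier code values of $x$ and $x'$ leaves at most two possibilities for each entry. For $p>p_0$, the number of blocks of length $p$ is therefore at most

$$2^pG(p)^2(Q_1\cdots Q_{l-1})^{2p}\le B_l^p .$$

Let $\mathcal A_l$ consist of the words $(\alpha_l(g^kx))_{k=1}^{3n}$. By Lemma 3(b), Lemma 4 applies to $\mathcal A_l$ and $\mathcal B_l$. We take the resulting map as $H_l$.

*Separation.* Let $|g^Nx-g^Nx'|\ge\varepsilon$. Since $L>2d$, Lemma 3(c) with $p=3n$ gives an $l$ such that

$$\chi_l(g^kx)=\chi_l(g^kx')=1\qquad(1\le k\le n).$$

By Lemma 3(a), $\alpha_l(g^nx)\ne\alpha_l(g^nx')$. Apply Lemma 4 with $b=b(x,x')$.

Under (I), the values of $u_l$ on the two orbits differ by at least $s_l/2$ at $n/64$ or more times. By (12),

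$$|u_L(g^kx)-u_L(g^kx')|\ge s_L/4\quad\text{for at least }n/64\text{ indices }1\le k\le n.\tag{14}$$

Under (II), Lemma 3(a) shows that each of the indices $k$ is followed within $N_0$ steps by a state separation greater than $\theta$. If $k\ge\kappa$, (3) gives an output separation at some time in $(k-\kappa,k+N_0]$. With $\beta=1/(4p_0^2(N_0+\kappa))$ and $n$ large, we get

$$|f_0(g^kx)-f_0(g^kx')|\ge c\quad\text{for at least }\beta n\text{ indices }1\le k\le N.\tag{15}$$

*The tests.* Suppose $X$ is divided into $A$ classes, on each of which the outputs under consideration vary by at most $a/4$. For each ordered pair of classes, choose if possible a pair of points whose outputs differ by at least $a$ at $\nu$ or more times. Take the test that averages these differences with their signs. Its value is at least $a/2$ for every pair from the same two classes. Thus $A^2$ tests, each of size at least $\nu$, serve for all such pairs.

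For (15), use the $S(N,\delta)$ classes. The test value is at least $c/2$ for $f_0$, and hence at least $c/4$ for $f$.

For (14), refine the $G(n)$ classes by all symbols at times $1,\dots,3n$. This gives at most $G(n)2^{3\zeta n}$ classes. By (P), the test value is at least $s_L/8$.

Both values exceed $2r$, so (4) holds for every sensor within $r/2$ of $f$. The sum in (5) is at most

$$S(N,\delta)^2e^{-\lambda\beta n}+G(n)^2\,2^{6\zeta n}e^{-\lambda n/64}.\tag{16}$$

Both terms decay exponentially in $n$. Hence (5) and $N\ge j$ hold for all large $n$. $\diamond$

**Proof of Theorem 1.** (i) Let $\mathcal G_j$ be the interior of the set of sensors that are $(j,N,r)$-resolving for some $N,r$. By Lemma 1, every sensor in $\bigcap_j\mathcal G_j$ is exact. By Lemma 5, every observable sensor lies in each closure $\overline{\mathcal G_j}$. The sets $\overline{\mathcal G_j}\setminus\mathcal G_j$ are nowhere dense, which proves the first assertion. By Baire's theorem, it remains to show that observable sensors are dense in the two stated cases. We use the method of [14].

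Approximate a given sensor by a polynomial map, and add independent random polynomials of small size to its coordinates. Call the result $f$.

If $m\ge2d+1$, apply Lemma 2 to $2d+1$ coordinates of $f(x)-f(x')$ on $\{|x-x'|\ge\gamma\}$. Letting $\omega\to0$ and then $\gamma\to0$ shows that $f$ is almost surely injective, and hence observable.

In the second case it suffices to treat $m=1$. Put $\kappa=(4d)^2+1$. Suppose that $g^\kappa x\ne g^\kappa x'$ but $f(g^kx)=f(g^kx')$ for $1\le k\le\kappa$. The graph with edges $\{g^kx,g^kx'\}$ has no loops.

If it has more than $4d$ vertices, it contains a forest with $2d+1$ edges. Fix the indices of these edges, the coincidences among their endpoints, and a rational lower bound for the distances between distinct endpoints. The $2d+1$ differences of $f$ along the edges then have a uniformly bounded density. By Lemma 2, almost surely they never vanish together. There are only countably many such choices.

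If the graph has at most $4d$ vertices, some ordered pair $(g^kx,g^kx')$ repeats. Then $f$ agrees at two distinct periodic points of period at most $4d$. By countability this also has probability zero.

Thus equal outputs almost surely force $g^\kappa x=g^\kappa x'$, and compactness gives (3).

(ii) Suppose the error tends to zero in probability for every initial state. Replacing $\hat x_n$ by a nearest point, we may assume $\hat x_n\in X$. Draw $x_1$ from an invariant probability measure $\mu$, independently of the noise. The error still tends to zero in probability.

The Gaussian maximum entropy bound, applied to $y_{k+1}-f(g\hat x_k)$, bounds the mutual information by

$$I(x_1;y_1,\dots,y_n)\le O(1)+\frac m{2\sigma^2}\sum_{k<n}E|f(gx_k)-f(g\hat x_k)|^2=o(n).$$

Let $\mathcal P$ be a finite partition with $\mu$-null boundaries. The probability that $x_k$ and $\hat x_k$ lie in different cells tends to zero. By Fano's inequality, the itinerary of $x_1,\dots,x_n$ has conditional entropy $o(n)$ given $y_1,\dots,y_n$. Its unconditional entropy is therefore $o(n)$, so $h_\mu(g,\mathcal P)=0$.

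Such partitions exist with arbitrarily small diameter, so $h_\mu(g)=0$. The variational principle $h_{\rm top}(g)=\sup_\mu h_\mu(g)$ [16, Chapter 8] gives a contradiction. $\diamond$

## 4 Convergence with Probability One

Lemma 1 makes an error unlikely at each time. Errors can still recur if the filter waits too long for its next horizon, and that wait depends on how fast the entropy vanishes.

Let $E_k$ and $\log^{(k)}$ denote the $k$-fold exponential and logarithm. Let $\log^*n$ be the least $k$ with $\log^{(k)}n\le1$.

**A3.** There is $k$ such that $\log S(n,\delta)\le\delta n$ whenever $0<\delta<1$ and $n\ge E_k(1/\delta)$.

**Theorem 2.** (i) Under Conditions A0 and A3, there are $m$, a sensor $f\in C(X,\mathbb R^m)$, a positive sequence $\rho_n\downarrow0$ and a filter with the following property. Under Conditions A1 and A2, for every $\sigma$, (2) holds and

$$\Pr\Big\{\lim_{n\to\infty}|x_n-\hat x_n|=0\Big\}=1 .$$

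(ii) There is a system satisfying A0, with $d=1$ and

$$\log S(n,\delta)\le\frac{Cn}{\log^*n}+\log\frac1\delta\qquad(n\ge2,\ 0<\delta<1),\tag{17}$$

for which a generic scalar sensor is exact, but convergence with probability one is impossible. More precisely, let $v_n=0$ and let the $w_n$ be independent $N(0,\sigma^2I)$ with $\sigma>0$. For every bounded Borel sensor and every filter, some initial state gives

$$\Pr\Big\{\limsup_{n\to\infty}|x_n-\hat x_n|\ge1/6\Big\}=1 .\quad\diamond$$

**Remark.** If (17) holds for large $n$ with any fixed $\log^{(k)}n$ in place of $\log^*n$, then A3 holds. Condition A3 also holds whenever the Lipschitz constant of $g^n$ is $\exp(O(n/\log^{(k)}n))$ for some $k$. $\diamond$

Part (i) needs a quantitative form of Lemma 5.

**Lemma 6.** Under Condition A3 there is an integer $k'$ with the following property. Let $f_0(x)=(x,u_0(x))$, where $u_0$ is $\Gamma$-Lipschitz, and let $1/\Gamma\le\eta\le1/(800j)$. Then the construction of Lemma 5 works for every $n\ge E_{k'}(\Gamma)$ divisible by 4. It gives $n\le N\le2n$ and $r=c_d\eta$, where $c_d\in(0,1)$ depends only on $d$, and $u_L$ is $\exp(n^2)$-Lipschitz. $\diamond$

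*Proof.* We may take $\kappa=1$ and $c=\theta$. The numbers $Q_l$ depend only on $d$, so $r=c_d\eta$. Call a quantity *moderate* if it is at most $E_i(\Gamma)$ for an $i$ depending only on the system. Sums, products and exponentials of moderate quantities are moderate.

The quantities $1/\theta$, $1/r$, $1/\lambda$, $1/\zeta$, $R$, $P$, $J$ and $M$ are polynomially bounded in $\Gamma$. Therefore $q$, $N_0$, $1/\gamma$ and $1/\omega$ are moderate. So are the reciprocals of the two scales $\delta=\omega^P\gamma/C$ and $\delta=s_L/(32\Gamma)$ used in Lemmas 3 and 5.

By A3 and monotonicity in the scale, $\log S(p,\delta)\le\xi p$ for $p\ge E_k(1/\min(\delta,\xi))$. Applying this to (10) and to $G$ shows that $p_0$, and then $1/\beta$, may be taken moderate. Applying it to (16) shows that the threshold for $n$ is moderate.

The function $\chi_l$ has Lipschitz constant at most $A=C\gamma^{-1}\Lambda^{2n}\omega^{-3n}$. If the arguments of $H_l$ at $x$ and $x'$ differ, some $h\circ g^k$ has different signs at the two points. Both values of $\chi_l$ are then at most $A|x-x'|$. By (12) and (13), $u_L$ is $(\Gamma+A)$-Lipschitz. Finally, $\Gamma+A\le\exp(n^2)$ and $N_0\le n$ beyond a moderate threshold. $\diamond$

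For part (ii) we use a process of Toeplitz type. Put

$$\nu_1=2,\qquad\nu_{i+1}=2^{\nu_i^2},\qquad L_j=\nu_{2^j}\quad(j\ge0).$$

Let $\Theta$ be a uniformly distributed 2-adic integer. A time $t\ge1$ has *class $j$* if $\Theta+t$ is divisible by $2^j$ but not by $2^{j+1}$. We discard the null event that some time has no class. With independent fair bits $\xi_{j,i}$, independent of $\Theta$, set

$$U_t=\xi_{j,\ t\bmod L_j}\quad(t\text{ of class }j),\qquad x_t=\sum_{k\ge0}2U_{t+k}3^{-k-1}.\tag{18}$$

The process $(\Theta+t,x_t)$ is stationary. Let $X$ be the closure of the set of possible values of $x_1$. The shift is $g(x)=3x$ on $X\cap[0,1/3]$ and $g(x)=3x-2$ on $X\cap[2/3,1]$. It maps $X$ into itself and is 3-Lipschitz.

The next lemma shows that a fixed sensor cannot give much advance information on all time scales.

**Lemma 7.** Observe (18) through a bounded Borel sensor in independent $N(0,\sigma^2I)$ noise, $\sigma>0$. There are $C<\infty$ and a summable sequence $D_i\ge0$ such that, with $\ell=\nu_i$ and $n=\nu_{i+1}$,

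$$\sum_{t=\ell+1}^nI(U_t;y_1,\dots,y_{t-\ell}\mid\Theta,U_1,\dots,U_{t-1})\le C\ell+nD_i .\quad\diamond\tag{19}$$

*Proof.* Write $\mathsf H$ for differential entropy, and put

$$A(s,k)=\mathsf H(y_{s+1}\mid\Theta,y_1,\dots,y_s,U_1,\dots,U_{s+k}).$$

By stationarity, $A$ is nonincreasing in both variables. It lies between $\mathsf H(w_1)$ and $\mathsf H(y_1)$, whose difference $C$ is finite.

By the chain rule, the $t$th term of (19) is $\sum_{s=0}^{t-\ell-1}[A(s,t-s-1)-A(s,t-s)]$. The sum over $t$ telescopes to

$$\sum_{s=0}^{n-\ell-1}[A(s,\ell)-A(s,n-s)].$$

Each term with $s<\ell$ is at most $C$, and each other term is at most $A(\ell,\ell)-A(n,n)$. We may therefore take $D_i=A(\nu_i,\nu_i)-A(\nu_{i+1},\nu_{i+1})$, and $\sum_iD_i\le C$. $\diamond$

**Proof of Theorem 2.** (i) Successive horizons in one coordinate may be several exponentials apart. We shorten these gaps by using $s=2k'+4$ auxiliary coordinates in rotation. Put

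$$\eta_j=(c_d/800)^j,\qquad n_{j+1}=4\lceil\exp(n_j^{1/4})\rceil .$$

Take $n_1$ to be a multiple of 4 so large that $\{n_j\}$ is increasing, $n_1\ge E_{k'}(1/\eta_s)$, and, for all $j$,

$$n_{j+2}\ge\exp(n_j),\qquad\exp(n_j^2)\ge1/\eta_{j+s}.$$

Start with all auxiliary coordinates equal to zero. At step $j$, apply Lemma 6 to auxiliary coordinate $j\bmod s$, with $\eta=\eta_j$ and $n=n_j$. For $j\le s$, take $\Gamma=1/\eta_s$. For $j>s$, take $\Gamma=\exp(n_{j-s}^2)$. This is allowed because

$$E_{k'}(\Gamma)\le E_{k'+2}(n_{j-s})\le n_j .$$

The sensors converge uniformly to a continuous $f(x)=(x,u(x))\in\mathbb R^{d+s}$. The changes after step $j$ total at most $r_j/2$, so $f$ is $(j,N_j,r_j)$-resolving for every $j$.

Put $\tau_j=4n_j$. Since $\tau_j-N_j\ge2n_j\to\infty$, we can choose a positive sequence $\rho_n\downarrow0$ satisfying (6). By Lemma 1, apart from finitely many terms, the error probabilities sum to at most

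$$\sum_j8n_{j+1}e^{-\sqrt{n_j}}<\infty .$$

The Borel–Cantelli lemma gives convergence with probability one, and Lemma 1 gives (2).

(ii) We first check (17). Let $\nu_i\le n<\nu_{i+1}$ with $i\ge2$, and let $J$ be least with $2^J\ge i$. A word $U_1\cdots U_n$ is determined by $\Theta\bmod2^J$, at most $2\nu_{i-1}$ bits for the classes below $J$, and at most $n/i+1$ further bits. Since $\log^*n=O(i)$, the logarithm of the number of words is $O(n/\log^*n)$. Adding $\lceil\log_3(1/\delta)\rceil$ digits gives (17). The periodic points are countable, so by Theorem 1 a generic scalar sensor is exact.

Now fix a bounded Borel sensor and a filter. Since $\sum_iD_i<\infty$, we have $iD_i\to0$ along a subsequence, to which $i$ is now restricted. Put $\ell=\nu_i$ and $n=\nu_{i+1}$, and choose $j$ with $i<2^j\le2i$.

For large $i$, the interval $(\ell,n]$ contains at least $n/(5i)$ times of class $j$. At each of them $U_t$ is a fair bit given $\Theta,U_1,\dots,U_{t-1}$, because $L_j\ge n$. Put

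$$\mathcal E_t=\sigma(\Theta,U_1,\dots,U_{t-1},y_1,\dots,y_{t-\ell}).$$

Call a time $t\in(\ell,n]$ *uncertain* if it has class $j$ and $\Pr\{U_t=1\mid\mathcal E_t\}\in[1/4,3/4]$.

The binary entropy at $1/4$ is less than $\log2-1/8$. So the $t$th term of (19) is at least one eighth of the probability that $t$ has class $j$ but is not uncertain. The expected number of such times is at most $8(C\ell+nD_i)=o(n/i)$. With probability tending to one, there are therefore at least $n/(10i)$ uncertain times.

Say that the filter *errs* at $t$ if $I_{[\hat x_t>1/2]}\ne U_t$. This implies $|x_t-\hat x_t|\ge1/6$. Given $\mathcal E_t$ and either value of $U_t$, the vector $(y_{t-\ell+1},\dots,y_t)$ is a mixture of Gaussian vectors with coordinatewise bounded means. Its density is at least $e^{-C'\ell}$ on the unit cube, where $C'$ depends only on the sensor and $\sigma$. At an uncertain time, the conditional probability of an error is thus at least $\frac14e^{-C'\ell}$.

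Within a residue class modulo $\ell$, all earlier errors are $\mathcal E_t$-measurable. If there are $n/(10i)$ uncertain times, some residue class contains at least $n/(10i\ell)$ of them. Successive conditioning and a union bound give

$$\Pr\{\text{no error in }(\ell,n]\}\le o(1)+\ell\exp\Big(-\frac{ne^{-C'\ell}}{40i\ell}\Big).$$

The right side tends to zero because $n=2^{\ell^2}$. Hence the filter errs infinitely often with probability one. By Fubini's theorem, this holds for almost every initial state in (18). $\diamond$

## 5 Examples

The two examples show that the choice of sensor is immaterial for some dynamics and essential for others.

**Example 1**

Let $|gx-gx'|\le|x-x'|$ on $X$. Then $S(n,\delta)$ is bounded in $n$, and two orbits that are $\varepsilon$ apart at time $N$ are at least $\varepsilon$ apart at all earlier times. For an observable sensor, (3) gives an output separation at a fixed positive fraction of the times. The tests constructed for (15) then suffice without any perturbation. Thus every observable sensor is exact, with no monotonicity assumption. This includes the second example of [18], where $g$ is the identity on a bounded interval, $v_n=O(n^{-2})$ and the sensor is cubic.

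**Example 2**

Let $g(x)=ax(1-x)$ on $[0,1]$, with $0<a\le4$. Its entropy is zero exactly when $a\le a_\infty\approx3.5699$, the limit of period doubling [3]. There are finitely many periodic points of each period. By Theorem 1, a generic scalar sensor is exact for $a\le a_\infty$, and no continuous sensor is exact for $a>a_\infty$.

For $a>1$, no Hölder sensor is exact. Choose $b>0$ with $g'\ge a'>1$ on $[0,b]$. For every $n$ there is an orbit with $x_n=b$ and $0\le x_{n-k}\le b(a')^{-k}$. Its outputs up to time $n$ differ from those of the fixed point $0$ by a sum of squares bounded independently of $n$. Under Gaussian noise the two observation laws have bounded relative entropy, so they cannot be distinguished with error probabilities tending to zero. This rules out (2).

## 6 Conclusion

For Lipschitz dynamics on a compact subset of $\mathbb R^d$, zero topological entropy is necessary and sufficient for some continuous time-invariant sensor to admit uniform mean square convergence. At zero entropy, noise-free observability is enough outside a meager set of sensors. Convergence with probability one requires more. It is attainable under Condition A3 with a designed sensor and rapidly vanishing disturbances, and it can be impossible when the entropy per step is of order $1/\log^*n$.

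These are existence results. The sensors cannot in general be smooth, and no claim is made about the computational cost of (7). Time-varying systems on unbounded state spaces, which [18] allows, are not covered. The precise rate condition for convergence with probability one remains open.
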